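# The number of visits needed to learn state-action equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard and Asadi call two state-action pairs equivalent when their mean rewards agree and their transition distributions agree after sorting. They recover the classes from about $(K+\ell)/\Delta^2$ visits per pair. Here $K$ bounds the supports, $\Delta$ is the separation between classes, and $\ell=\log(SA/\delta)$ for error probability $\delta$. We show that this can be improved by a factor $\log(e+K/\ell)$ and no more. For $\delta\le 1/10$ and $\Delta$ below a universal constant, the optimal number of visits per pair is, up to universal constants,
$$\frac{K+\ell}{\Delta^2\log(e+K/\ell)}.$$
The lower bound holds for adaptive learners that are told which sorted distributions occur. It is attained by a test made of four distances between sorted counts. The same number of visits also suffices to estimate the distance between two sorted distributions within $\Delta$, so approximate similarity is no harder to test than exact equivalence. Our bounds concern numbers of visits, not regret.

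## 1 Introduction

Consider a Markov decision process (MDP) with $S$ states, $A$ actions, known mean rewards and an unknown kernel $p$, in which each pair has at most $K$ successors. Maillard & Asadi (2018) share observations between pairs that are alike in the following sense.

**Definition 1 (Profiles and similarity)** *The* profile *of $(s,a)$ lists the $K$ largest entries of $p(\cdot|s,a)$ in nonincreasing order. The* profile mapping *tells which state carries each entry. Two pairs with equal mean rewards are $\varepsilon$*-similar *if their profiles are within $\varepsilon$ in $L_1$ norm. The* classes *are those of $0$-similarity.*

When classes and mappings are unknown, their algorithm C-UCRL2 clusters pairs whose confidence balls overlap. Their Assumption 1 requires profiles of distinct classes to be $\Delta$ apart. Their Lemma 3 then asks for order $(K+\ell)/\Delta^2$ visits per pair, apart from a logarithmic term that pays for uniformity in time. Asadi et al. (2019, Proposition 1) obtain the same order.

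That many visits suffice to learn the whole kernel within $\Delta$. We determine how much cheaper it is to learn only the classes.

**Literature overview.** Without sorting, equality of two distributions can be tested with order $K^{2/3}$ samples at constant accuracy (Chan et al., 2014), while approximate equality is polynomially harder (Canonne et al., 2022). Kumar et al. (2025) cluster unsorted distributions. Canonne & Wimmer (2021) assume equality up to relabelling and test the labels.

The closest work concerns sorted distributions. At constant accuracy and confidence, the order $K/\log K$ goes back to Valiant & Valiant (2011). For $n\gtrsim K/\log K$, Han et al. (2018) show that the minimax error for estimating one profile from $n$ samples is
$$\sqrt{K/(n\log n)}+\min\{\sqrt{K/n},\,n^{-1/3}\},$$
up to a factor $n^{o(1)}$ in the second term. Han & Shiragur (2021) add exponential tail bounds. These results give $O(K/(\Delta^2\log K))$ visits when $\Delta\ge K^{-1+c}$ and $\ell$ is not too large. For $n\ge K^3$, however, a profile cannot be estimated faster than $\sqrt{K/n}$, even with a known mapping (Devroye & Reddad, 2019). Estimating the profiles then gains nothing. Jiao et al. (2018) estimate the unsorted $L_1$ distance directly, using that it is a sum over coordinates. Sorting destroys this structure.

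**Outline and contribution.** Section 3 gives a lower bound that is sharp jointly in $K$, $\Delta$, $SA$ and $\delta$, against adaptive learners. Section 4 matches it with a test that only sorts counts. Section 5 obtains the same rate for the distance between two profiles, and hence for $\varepsilon$-similarity. Both upper bounds cover $n\ge K^3$, where for large $K/\ell$ the distance is thus easier to estimate than either profile. The main proofs are in the appendices.

## 2 Setup and notations

Let $\mathcal Q_K$ be the set of nonincreasing probability vectors of length $K$. Throughout, $K\ge2$, $\ell\ge2$, and
$$L=\log(e+K/\ell),\qquad \beta(n)=\sqrt{\frac{K+\ell}{nL}},\qquad n^\star=\frac{K+\ell}{\Delta^2L}.$$
The letters $c,C$ and the signs $\lesssim,\asymp$ refer to positive universal constants. Note that $L^2\lesssim K$ and $(K+\ell)/L\ge\ell$.

We attach to each pair an independent list of i.i.d. successors, and each visit reveals the next entry. Our upper bounds are statements about initial segments of these lists, so they hold whichever policy collects the data.

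For a nonnegative vector $v$, let $v^\downarrow$ be its sorted version and $F_v(x)=\#\{i:v_i>x\}$. For vectors of equal length,
$$d(v,v'):=\|v^\downarrow-v'^\downarrow\|_1=\int_0^\infty|F_v-F_{v'}|\le\|v-v'\|_1. \tag{1}$$

Let $\mathrm{KL}_n(q,q')$ be the Kullback–Leibler divergence between the laws of the sorted counts of $n$ draws from $q$ and from $q'$. If the mapping onto a fixed set of successors is uniformly random, the probability of a sequence depends only on its sorted counts. Hence $\mathrm{KL}_n$ is also the divergence between the sequences, and it is nondecreasing in $n$. We write $\mathrm{kl}$ for the Bernoulli divergence.

## 3 Unknown classes: a lower bound for every learner

**Lemma 1 (Confusable profiles)** *For every $n\ge(K+\ell)/L$ there are $q,q'\in\mathcal Q_K$, with the same support size, such that $\|q-q'\|_1\ge c_1\beta(n)$ and both $\mathrm{KL}_n(q,q')$ and $\mathrm{KL}_n(q',q)$ are at most $\ell/8$.*

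Call a learner *$\delta$-correct* on a family of MDPs if, on each member, it stops and outputs the true classes with probability at least $1-\delta$.

**Theorem 1 (Cost of learning the classes)** *There are universal $c,\Delta_0>0$ with the following property. Let $S\ge K$, $A\ge1$, $\delta\le1/10$, $\ell=\log(SA/\delta)$ and $0<\Delta\le\Delta_0$. There is a family of communicating MDPs, using only two fixed profiles at distance at least $\Delta$, such that every $\delta$-correct learner needs at least $c\,SA\,n^\star$ steps in expectation on some member. This holds even if the learner knows the supports and may sample any pair at any time.*

Both statements are proved in Appendix A.

**Remark 1** Since the two profiles are known in advance, pooling data over large classes cannot circumvent the bound.

## 4 Exact equivalence: a test based on sorting

Two empirical profiles can be far apart even when the true ones coincide. We measure this effect within each pair and subtract it, as in the energy distance (Székely & Rizzo, 2013).

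**Definition 2 (Corrected distance)** *Split the first $2n$ transitions of one pair into halves, with sorted count vectors $X_1,X_2$. Define $X_1',X_2'$ likewise for another pair. Set*
$$Z=\|X_1-X_1'\|_1+\|X_2-X_2'\|_1-\|X_1-X_2\|_1-\|X_1'-X_2'\|_1.$$
*The two pairs are* linked *if $Z\le8\sqrt{n\ell}$.*

**Theorem 2 (Optimal clustering)** *Let $\delta\le1/10$, $\ell=\log(SA/\delta)$ and $n\ge1$. With probability at least $1-\delta$, any two pairs with equal profiles are linked, and no two pairs with profiles at distance at least $C\beta(n)$ are linked. Hence $O(n^\star)$ visits per pair recover classes whose profiles are $\Delta$-separated.*

**Remark 2** The threshold involves neither $K$ nor $\Delta$. A union bound over $n=2^j$ makes the guarantee uniform in time, at the price of adding $O(\log(j+2))$ to $\ell$.

The proof, in Appendix C, rests on a partial converse to the non-expansiveness of sorting. Let $f^n_q(j)=\sum_i\mathbb P(\mathrm{Bin}(n,q_i)>j)$ for integers $j\ge0$. This is the mean of $F_X(j)$ for the counts $X$ of $n$ draws.

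**Lemma 2 (Converse inequality)** *For $q,q'\in\mathcal Q_K$ and $0<u\le n$,*
$$n\|q-q'\|_1\lesssim\sqrt{nK/u}+e^{u/4}\|f^n_q-f^n_{q'}\|_1.$$

Han & Shiragur (2021) prove a related approximation result for $u$ of order $\log n$. We need $u$ to be free, and give a proof in Appendix B.

## 5 Approximate similarity: estimating the distance

**Theorem 3 (Distance between profiles)** *For all $n\ge1$, $K\ge2$ and $\ell\ge2$, there is an estimator $\hat d$, based on $n$ transitions from each of two pairs, with the following property. For all profiles $q,q'\in\mathcal Q_K$ and all mappings,*
$$\mathbb P\Big(\big|\hat d-\|q-q'\|_1\big|>C\beta(n)\Big)\le e^{-\ell}.$$

**Corollary 1 (Tolerance is free)** *Let $K\ge4$, $0\le\varepsilon\le1/4$ and $0<\Delta\le c$. The optimal number of visits per pair for testing $\|q-q'\|_1\le\varepsilon$ against $\|q-q'\|_1\ge\varepsilon+\Delta$, with error probabilities at most $e^{-\ell}$, is of order $n^\star$.*

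*Proof.* For the upper bound, compare $\hat d$ with $\varepsilon+\Delta/2$.

For the lower bound, let $n$ be a small multiple of $n^\star$ and take $q,q'\in\mathcal Q_{K-2}$ from Lemma 1, at distance at least $4\Delta$. Give one pair the profile $(\frac38+\frac\varepsilon2,\frac38-\frac\varepsilon2,\frac q4)$. Give the other $(\frac38,\frac38,\frac q4)$ or $(\frac38,\frac38,\frac{q'}4)$, with a random mapping. The distance is $\varepsilon$ in the first case and at least $\varepsilon+\Delta$ in the second. By data processing the divergence is at most $\ell/8$, whereas a test requires $\mathrm{kl}(1-e^{-\ell},e^{-\ell})\ge\ell/2$. □

To prove Theorem 3, we imagine an algorithm that can take a few extra measurements of the transition probabilities, some more precise than the data. It chooses them adaptively, as in multilevel nested simulation (Giles & Haji-Ali, 2019). We cannot run this algorithm, but we can estimate its expected output without bias. To do so, we write its decision tree as a polynomial (see Nisan & Szegedy, 1994) and apply the next lemma to each factor. The lemma is a Poisson version of a device of Lepski et al. (1999).

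**Lemma 3 (Extrapolation)** *Let $\Phi$ be an even entire function of exponential type at most $\omega$ that maps $\mathbb R$ into $[-1,1]$. There is a real sequence $\psi$ with $|\psi|\le3e^{\omega^2/4}$ and $\mathbb E\,\psi(\mathrm{Poi}(\lambda))=\Phi(\sqrt\lambda)$ for all $\lambda\ge0$.*

Lemma 3 is proved in Appendix B and Theorem 3 in Appendix D.

## Conclusion

For small $\Delta$ and $\delta\le1/10$, the clustering guarantee behind C-UCRL2 can be improved by exactly a factor of order $\log(e+K/\ell)$. In particular, $(K+\ell)/\Delta^2$ is already optimal when $K=O(\log(SA/\delta))$. The optimal cost is unchanged for approximate similarity. We have not addressed the time spent travelling between pairs, or the running time of the estimator in Theorem 3.

## A Proof of the lower bound

### A.1 Multisets with equal moments

Moment matching is the usual source of lower bounds for sorted distributions. Exact equivalence calls for fixed multisets rather than random ones. We obtain them by Markov's rounding argument (Krein & Nudelman, 1977).

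**Lemma 4** *For integers $r\ge b\ge1$ there are $x,x'\in[0,1]^N$, with equal power sums of orders $1,\dots,r$, such that*
$$N\le C_1rb^2,\qquad \sum_ix_i\le C_1r,\qquad d(x,x')\ge b.$$

*Proof.* Write $t=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, and set
$$H_0(t)=\gamma b^3D(\varphi)^4\sin(8r\varphi),\qquad D(\varphi)=\frac{\sin b\varphi}{b\sin\varphi}.$$
This is a combination of the functions $\sin2j\varphi$ with $2r<j<6r$. If $P$ is a polynomial of degree less than $r$, then $P(t)\,dt/d\varphi$ is a combination of those with $j\le r$. Hence $\int_0^1PH_0=0$.

For $\varphi\le1/b$ we have $D\ge\sin1$, so $\int_0^1|H_0|\gtrsim\gamma b$. Fix the constant $\gamma$ so that this integral is at least $2b$. Since $|D|+|D'|/b\lesssim(1+b\varphi)^{-1}$, we have $|dH_0/d\varphi|\lesssim rb^3(1+b\varphi)^{-4}$. Therefore
$$\int|dH_0|\lesssim rb^2,\qquad\int t\,|dH_0(t)|\lesssim r. \tag{2}$$

The vectors $(\int_0^1t^jf)_{0\le j\le r}$ with $0\le f\le1$ form a compact convex set. Start from $f=H_0-\lfloor H_0\rfloor$ and increase the last coordinate as far as possible. A supporting hyperplane shows that the point reached is represented by $\mathbf 1\{P_0>0\}$, for a nonzero polynomial $P_0$ of degree at most $r$.

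Put $H=\lfloor H_0\rfloor+\mathbf 1\{P_0>0\}$ on $(0,1)$ and $H=0$ elsewhere. This integer-valued step function is orthogonal to polynomials of degree less than $r$. Also $|H-H_0|\le1$, so $\int|H|\ge b$.

Let $x$ list the downward jumps of $H$ and $x'$ the upward ones, with multiplicity. The lists have equal length, and $F_x-F_{x'}=H$ almost everywhere. Thus $\sum x_i^j-\sum x_i'^j=\int jt^{j-1}H=0$ for $1\le j\le r$.

Finally, $H_0$ vanishes at both ends and has $O(r)$ monotone pieces. On each piece, every jump of $\lfloor H_0\rfloor$ but the last is followed by one unit of variation. The bounds on $N$ and $\sum x_i$ follow from (2). □

### A.2 Hiding a multiset among equal entries

Let $\mathsf P_v$ be the law of the sorted vector of independent $\mathrm{Poi}(v_i)$ variables. The next proof uses an orthogonal expansion, as do Han & Niles-Weed (2024) for permutation mixtures.

**Lemma 5** *Take $x,x'$ from Lemma 4. Let $\lambda,W>0$ and $\mu=\lambda+W$. Let $v$ consist of the numbers $\lambda+Wx_i$ and $m$ copies of $\mu$, and define $v'$ likewise from $x'$. If $m\ge4C_1^2re^{81W^2/\mu}$, then $\mathrm{TV}(\mathsf P_v,\mathsf P_{v'})\le e^{-r}$.*

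*Proof.* For complex $\zeta$, let $\pi_\zeta(j)=e^{-\zeta}\zeta^j/j!$. In the norm $\|g\|_*^2=\sum_j|g(j)|^2/\pi_\mu(j)$ we have $\|\pi_\zeta\|_*^2=e^{|\zeta-\mu|^2/\mu}$.

For $|z|\le8$, put $g_i=\pi_{\lambda+zWx_i}-\pi_\lambda$, which has total mass zero. The Schwarz lemma, applied to $y\mapsto\pi_{\lambda+Wy}-\pi_\lambda$ on $|y|\le8$, gives
$$\|g_i\|_*\le2x_ie^{81W^2/(2\mu)}.$$
Hence $\alpha:=m^{-1/2}\sum_i\|g_i\|_*\le\sqrt r$.

Let $\Lambda(z)$ be the image under sorting of $\bigotimes_i(\pi_\lambda+g_i)\otimes\pi_\mu^{\otimes m}$. Expand the product, and consider the term containing $g_i$ for $i\in I$, where $|I|=j$. Its image is unchanged if we average over the $\binom{m+j}{j}$ ways of interleaving these factors with the $m$ factors $\pi_\mu$. The resulting densities are orthogonal in $L_2(\pi_\mu^{\otimes(m+j)})$, because each $g_i$ has mass zero. The image of the term therefore has $L_1$ norm at most $\sqrt{j!/m^j}\prod_{i\in I}\|g_i\|_*$. Summing over $I$,
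$$\|\Lambda(z)\|_1\le\sum_j\alpha^j/\sqrt{j!}\le\sqrt2\,e^{\alpha^2}\le\sqrt2\,e^r.$$

The same holds for $\Lambda'$, built from $x'$. The coefficient of $z^j$ in $\Lambda(z)$ is a symmetric polynomial of degree $j$ in $x$. So $\Lambda-\Lambda'$ vanishes to order $r+1$ at $0$. The Schwarz lemma gives
$$\|\Lambda(1)-\Lambda'(1)\|_1\le2\sqrt2\,e^r8^{-r-1}\le e^{-r}.\qquad\square$$

### A.3 Proof of Lemma 1

Let $C_2$ be a large constant. If $K\le C_2\ell$, take $q=(\frac12,\frac12)$ and $q'=(\frac12+t,\frac12-t)$, with $t=\frac18\sqrt{\ell/n}\le\frac18$. Both divergences are at most $5nt^2<\ell/8$, and $2t\asymp\beta(n)$.

Now suppose $K>C_2\ell$. We use $B=\lceil\ell\rceil$ blocks of size $k=\lfloor(K-1)/B\rfloor$, where $k$ is as large as we wish. Set
$$w=\log k\asymp L,\qquad r=\lceil10w\rceil,\qquad\lambda=n/K\ge1/(2w),\qquad\bar\lambda=\max(\lambda,w),$$
$$W=\sqrt{\bar\lambda w}/324,\qquad b=\Big\lfloor\sqrt{\bar\lambda/\lambda}\Big\rfloor\le r,\qquad k'=k\lambda/\bar\lambda\ge k/(2w^2).$$

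**One block.** Let $v$ contain $t=\lfloor k'/(2C_1r)\rfloor$ copies of the list $\lambda+Wx$ and $m=\lfloor k'/2\rfloor$ entries $\lambda+W$. This uses at most $k'b^2/2+k'/2\le k$ entries. Set the others to $\lambda$. Define $v'$ likewise from $x'$. The two vectors have the same sum, at most $k\lambda+Wk'\le2k\lambda$. Moreover
$$d(v,v')\ge tWb\gtrsim k\sqrt{\lambda/w}.$$

Since $81W^2/(\lambda+W)\le w/4$, Lemma 5 applies for large $k$. Replacing the $t$ copies one at a time gives $\eta:=\mathrm{TV}(\mathsf P_v,\mathsf P_{v'})\le te^{-r}\le k^{-9}$. Data processing also gives
$$\log\sum\mathsf P_v^2/\mathsf P_{v'}\le\sum_i(v_i-v_i')^2/v_i'\le kW^2/\lambda\le k^2.$$
By $\log y\le y-1$ and Jensen's inequality,
$$\mathrm{KL}(\mathsf P_v,\mathsf P_{v'})\le\eta+\sum(\mathsf P_v-\mathsf P_{v'})_+\log\frac{\mathsf P_v}{\mathsf P_{v'}}\le\eta\Big(1+k^2+\log\frac1\eta\Big)\le\frac1{100}.$$
The reverse divergence obeys the same bound.

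**The profiles.** Concatenate $B$ blocks and pad with entries $\lambda$ to length $K-1$. The sum is at most $2n$. Add a last entry that brings it to $4n$, divide by $4n$, and sort. The resulting profiles have full support, and
$$\|q-q'\|_1=B\,d(v,v')/(4n)\gtrsim\sqrt{K/(nL)}\asymp\beta(n).$$

The sorted Poisson counts reveal their total $M\sim\mathrm{Poi}(4n)$, so $\mathbb E\,\mathrm{KL}_M\le B/100$. Since $\mathbb P(M\ge n)\ge1/2$, we obtain $\mathrm{KL}_n\le B/50<\ell/8$ in both directions. □

The divergence bounds are strict, so a small perturbation removes ties between positive entries if one wants the mappings to be unique.

### A.4 Proof of Theorem 1

We use a change of measure in the style of Kaufmann et al. (2016). Take $\Delta_0=c_1/2$ and $n=\lfloor c_1^2n^\star\rfloor\ge(K+\ell)/L$. Lemma 1 gives profiles at distance at least $\Delta$, with a common support size $K'$.

Let all rewards be zero. Let the successors of each pair $(s,a)$ be $s+1,\dots,s+K'$ modulo $S$, so that the MDP is communicating. Number the $J=SA$ pairs. Pair 1 has profile $q$, and a vector $b\in\{0,1\}^{J-1}$ assigns $q$ or $q'$ to the others. All mappings are allowed. The classes determine $b$. Let $\mathbb P_b$ be the law of the interaction under independent uniform mappings.

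For $j\ge2$, let $b^j$ be $b$ with the label of pair $j$ flipped, and let $N_j$ count the visits to that pair. Consider
$$E_{b,j}=\{\text{the learner outputs }b^j\text{ and }N_j\le n\}.$$
This event depends on list $j$ only through its first $n$ entries. Hence $\mathrm{kl}(\mathbb P_{b^j}(E_{b,j}),\mathbb P_b(E_{b,j}))\le\ell/8$. Let $\alpha,\alpha'$ be the averages of these two probabilities over $(b,j)$. By convexity, $\mathrm{kl}(\alpha,\alpha')\le\ell/8$.

For fixed $b$, the events $E_{b,j}$ are disjoint, and each is an error under $\mathbb P_b$. So $\alpha'\le\delta/(J-1)\le2e^{-\ell}$. If $\alpha\ge1/2$, then, since $\ell\ge\log20$,
$$\mathrm{kl}(\alpha,\alpha')\ge\tfrac12(\ell-\log8)>\ell/8,$$
a contradiction. The average of $\mathbb P_b(N_j>n)$ is therefore at least $1-\alpha-\delta\ge2/5$. The expected number of steps, averaged over the family, is at least $\frac25(J-1)n\ge Jn/5$. □

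## B Extrapolation and the converse inequality

**Proof of Lemma 3.** By the Phragmén–Lindelöf principle, $|\Phi(z)|\le e^{\omega|\operatorname{Im}z|}$. Since $\Phi$ is even, $e^\lambda\Phi(\sqrt\lambda)$ is entire. Write it as $\sum_j\psi(j)\lambda^j/j!$. This gives the required expectation, and $|\psi(0)|\le1$.

For $j\ge1$, take $\lambda=je^{\mathrm i\varphi}$ with $|\varphi|\le\pi$, and let $t=|\sin(\varphi/2)|\ge|\varphi|/\pi$. Then
$$|e^\lambda\Phi(\sqrt\lambda)|\le e^{j-2jt^2+\omega\sqrt j\,t}\le e^{j-jt^2+\omega^2/4}.$$
Cauchy's formula and $j!\,e^jj^{-j}\le e\sqrt j$ give
$$|\psi(j)|\le e\sqrt j\,e^{\omega^2/4}\cdot\tfrac12\sqrt{\pi/j}\le3e^{\omega^2/4}.\qquad\square$$

From now on, $Y$ has density proportional to $(\sin(y/20)/y)^{20}$. It is symmetric, $\mathbb E|Y|^{18}<\infty$, and its characteristic function vanishes outside $[-1,1]$. By the Paley–Wiener theorem, $\theta\mapsto\mathbb E\,g(\theta+Y/\omega)$ satisfies the hypotheses of Lemma 3 for every even measurable $g:\mathbb R\to[-1,1]$.

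**Proof of Lemma 2.** Put $\nu=n/8$, $\omega=\sqrt u$ and $\phi=\operatorname{sign}(F_{\nu q}-F_{\nu q'})$. By (1),
$$\nu\|q-q'\|_1=\sum_i\int_0^{\nu q_i}\phi-\sum_i\int_0^{\nu q_i'}\phi.$$

Let $\Phi(\theta)=\mathbb E\,\phi((\theta+Y/\omega)^2)$, and take $\psi$ from Lemma 3. The function $h(t)=|t|\mathbf 1\{t^2\le\lambda\}$ has total variation $4\sqrt\lambda$. So
$$\Big|\int_0^\lambda\big(\Phi(\sqrt x)-\phi(x)\big)dx\Big|=\Big|\mathbb E\int\big(h(t-Y/\omega)-h(t)\big)\phi(t^2)\,dt\Big|\lesssim\frac{\sqrt\lambda}\omega.$$
Also $\int_0^\lambda\Phi(\sqrt x)\,dx=\sum_j\psi(j)\,\mathbb P(\mathrm{Poi}(\lambda)>j)$. With $V_m=\|f^m_q-f^m_{q'}\|_1$ and $M\sim\mathrm{Poi}(\nu)$, we obtain
$$\nu\|q-q'\|_1\lesssim\sqrt{\nu K/u}+e^{u/4}\,\mathbb EV_M.$$

Now $V_m$ is the supremum of $\sum_i[\mathbb Eg(\mathrm{Bin}(m,q_i))-\mathbb Eg(\mathrm{Bin}(m,q_i'))]$ over 1-Lipschitz $g$. Deleting one of $m+1$ observations at random replaces $g(j)$ by $\frac j{m+1}g(j-1)+(1-\frac j{m+1})g(j)$, which is again 1-Lipschitz. Thus $V_m$ is nondecreasing.

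Since $V_m\le2m$ and $\mathbb P(M\ge n)\le(e/8)^n\le e^{-n}$, we get $\mathbb EV_M\le V_n+ne^{-n}$. Finally $e^{u/4}ne^{-n}\lesssim1\le\sqrt{nK/u}$. □

## C Clustering guarantee (proof of Theorem 2)

By (1), each of the $4n$ observations affects $Z$ by at most 4. McDiarmid's inequality gives $|Z-\mathbb EZ|\le8\sqrt{n\ell}$, simultaneously for all choices of two pairs, except with probability $(SA)^2e^{-2\ell}\le\delta$. Equal profiles give $\mathbb EZ=0$. It remains to show that $\|q-q'\|_1\ge\gamma\beta(n)$ implies $\mathbb EZ>16\sqrt{n\ell}$, for a large constant $\gamma$.

**A lower bound on the mean.** Let $U_j=F_{X_1}(j)$ and $U_j'=F_{X_1'}(j)$, and let $\Gamma_j$ be the difference of their distribution functions. By (1) and the energy identity,
$$\mathbb EZ=2\sum_j\int\Gamma_j^2.$$

Put $d_j=|\mathbb EU_j-\mathbb EU_j'|\le\int|\Gamma_j|$, and let $\sigma_j$ be the sum of the two standard deviations. If $d_j>0$, enlarge the interval between the two means by $t=\sigma_j^2/(2d_j)$ on each side. Since $(y-t)_+\le y^2/(4t)$, the integral of $|\Gamma_j|$ outside this interval is at most $d_j/2$. Cauchy–Schwarz on the interval gives
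$$\int\Gamma_j^2\ge\frac{d_j^3}{4(d_j+\sigma_j)^2}.$$
Set $V=\sum_jd_j=\|f^n_q-f^n_{q'}\|_1$ and $\Sigma=\sum_j\sigma_j$. Hölder's inequality yields
$$\mathbb EZ\ge\frac{V^3}{2(V+\Sigma)^2}\ge\frac18\min\{V,\,V^3/\Sigma^2\}. \tag{3}$$

**Bounding $\Sigma$.** A binomial variable $N$ of mean $\lambda$ satisfies
$$\operatorname{Var}\mathbf 1\{N>j\}\lesssim\min(1,\lambda)\,e^{-|j-\lambda|/\sqrt{1+\lambda}}.$$
For $\lambda\ge1$ this follows from Chernoff's bound, and for $\lambda<1$ from $\mathbb P(N>j)\le\lambda/(j+1)!$. The square roots sum over $j$ to $O(\sqrt\lambda)$. Minkowski's inequality then gives $\Sigma\lesssim\sqrt{nK}$.

**Bounding $V$.** Since $\gamma\beta(n)\le2$, we have $n\ge L$ for large $\gamma$. Lemma 2 with $u=L/3$ gives
$$V\gtrsim\gamma\,n\beta(n)e^{-L/12}\gtrsim\gamma\sqrt{n(K+\ell)}\,e^{-L/6}.$$
By (3), $\mathbb EZ\gtrsim\gamma\sqrt{n(K+\ell)}\,e^{-L/2}\ge\gamma\sqrt{n\ell/e}$, as required. □

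## D Estimating the distance (proof of Theorem 3)

### D.1 Two easier ranges

If $K/\ell$ is bounded, the distance between the empirical profiles has error $O(\sqrt{(K+\ell)/n})=O(\beta(n))$ with the required probability, by (1) and McDiarmid's inequality. If $n<L$, then $\beta(n)\gtrsim1$ and there is nothing to prove. So assume that $K/\ell$ is large and $n\ge L$.

Suppose first that $n<K^{3/2}$. Let $N,N'$ be independent count vectors of $n$ draws from $q$, and let $t=\lceil\sqrt n\rceil$. Multinomial counts are negatively associated (Dubhashi & Ranjan, 1998), so $\operatorname{Var}F_N(j)\le f^n_q(j)$. Therefore
$$\mathbb E\|F_N-f^n_q\|_1\le\sum_{j<t}\sqrt{f^n_q(j)}+\sum_i\mathbb E\big[|N_i-N_i'|\mathbf 1\{N_i+N_i'>t\}\big]\le\sqrt{tn}+\frac{2n}{\sqrt t}.$$
By McDiarmid's inequality, with probability at least $1-e^{-2\ell}$,
$$\|F_N-f^n_q\|_1\lesssim n^{3/4}+\sqrt{n\ell}\lesssim\sqrt{nK}\,e^{-L/8}.$$
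Let $\hat q\in\mathcal Q_K$ minimize $\|F_N-f^n_{\hat q}\|_1$. Lemma 2 with $u=L/4$ gives $\|\hat q-q\|_1\lesssim\beta(n)$. Do the same for $q'$ and output $\|\hat q-\hat q'\|_1$.

It remains to treat $n\ge K^{3/2}$.

### D.2 A combinatorial approximation

Let $\Omega$ be a power of two, and call $1,2,4,\dots,\Omega$ the *levels*. Consider $k$ items. Item $i$ has a known sign $\eta_i\in\{\pm1\}$ and a word with one letter $\tau_{i,y}\in\{-1,0,1\}$ per level $y$, where $\tau_{i,1}\ne0$. Let $z_i$ be the largest level at which its letter is nonzero. For a known real number $h$, set
$$\xi_{i,y}=\eta_i\mathbf 1\{z_i=y,\ \tau_{i,y}=1\},\qquad\tilde H=h+\sum_{i,y}\xi_{i,y}.$$

A *monomial* is a product $\prod_{i\in I}\chi_i$ over distinct items, where $\chi_i\in[-1,1]$ depends only on the letters of item $i$ at levels $y\ge y_i$, for some level $y_i$. Its *cost* is $\sum_{i\in I}y_i^{-2}$. A product of monomials is a monomial, whose cost is at most the sum of their costs.

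**Lemma 6** *There is a random function $G$ of the words, drawn independently of them, with the following properties.*

1. *For all words, $\mathbb E\big|\,|h|+G-|\tilde H|\,\big|\lesssim\sum_iz_i^{-8/7}$.*
2. *Each realization of $G$ is a linear combination of monomials of cost at most $C$. The absolute values of its coefficients sum to at most $ke^{C\Omega^2}$.*
3. *Each item occurs in this combination with probability at most $C\Omega^3/k$.*

*Proof.* **Sampling.** Fix a level $y$, and draw items uniformly with replacement. For each draw $i$, read its letters at levels above $y^{3/2}$, from the top down, stopping at the first nonzero one. *Retain* the draw if no nonzero letter is found. Draws that are not retained have $\xi_{i,y}=0$.

Charge the draw $c_i=\max(z_i,y^{3/2})^{-2}$. This charge is determined by the letters read, and their levels $y'$ satisfy $\sum y'^{-2}\le\frac43c_i$. Stop at the first time $T$ at which the total charge reaches $B=4y^{-1/7}$.

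Since $c_i\le y^{-3}\le B/4$, the total charge is at most $\frac54B$. So $T\le\frac54B\Omega^3$, and the number $N$ of retained draws is at most $\frac54By^3$. Let $\bar c=\frac1k\sum_ic_i$. Wald's identity and Chernoff's bound give
$$\mathbb ET\le2B/\bar c,\qquad\mathbb P(T\le t)\le(et\bar c/B)^4,\qquad\text{hence}\quad\mathbb ET^{-2}\lesssim(\bar c/B)^2.$$

Let $\bar\xi_y$ be the mean of $\xi_{i,y}$ over the retained draws, or zero if there are none. Put $w_y=kN/T\le k$, and let $\pi_y$ be the fraction of items with $z_i=y$. Then $w_y\bar\xi_y/k$ is the mean over all $T$ draws. Wald's second identity and Cauchy–Schwarz give
$$\mathbb E\Big|w_y\bar\xi_y-\sum_i\xi_{i,y}\Big|\le k\sqrt{\pi_y\,\mathbb ET\,\mathbb ET^{-2}}\lesssim k\sqrt{\pi_y\bar c\,y^{1/7}}\le k\pi_yy^{-8/7}+k\bar c\,y^{9/7}.$$
With $M_y=\lceil y^{12/7}\rceil$, we also have $\mathbb Ew_y/M_y\lesssim k\bar c\,y^{9/7}$.

Run this procedure at every level. The sum of all these bounds is $O(\sum_iz_i^{-8/7})$, because
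$$\sum_y\frac{y^{9/7}}{\max(z^2,y^3)}\lesssim z^{-8/7}.$$

**Polynomial approximation.** Jackson's operator of order $M$ is a positive linear map from continuous functions on $[-1,1]$ to polynomials of degree at most $M$. It preserves constants and has error $O(1/M)$ on 1-Lipschitz functions. Apply it in each variable $t_y$, with order $M_y$, to
$$(t_y)_y\mapsto\Big|h+\sum_yw_yt_y\Big|-|h|.$$
This gives a polynomial $P$ with error $O(\sum_yw_y/M_y)$, bounded by $k\Omega$ on the cube. Set $G=P((\bar\xi_y)_y)$. Property 1 follows.

**Expansion.** Fix the sequences of draws. The reading procedure is then a decision tree, whose leaves determine the $w_y$ and the retained draws. The indicator of a leaf is a monomial of cost $O(\sum_yy^{-1/7})=O(1)$. Each letter read accounts for at least $\Omega^{-2}$ of this bound, so the tree has depth $O(\Omega^2)$ and at most $e^{C\Omega^2}$ leaves.

A polynomial of degree $M$ bounded by 1 on $[-1,1]$ has coefficients of size at most $e^{CM}$. Applying this in each variable, the absolute values of the coefficients of $P$ sum to at most $ke^{C\Omega^2}$. Each product $\prod_y\bar\xi_y^{\,m_y}$ with $m_y\le M_y$ is an average of monomials of cost at most $\sum_yM_yy^{-2}=O(1)$. This proves property 2.

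Only the first $\frac54B\Omega^3$ draws at each level can occur. There are $O(\Omega^3)$ of these in total, which proves property 3. □

### D.3 The estimator for $n\ge K^{3/2}$

Let $\nu=\lfloor n/9\rfloor$. The items are the successors of the first pair, with sign $+1$, and those of the second, with sign $-1$. There are at most $2K$ of them. For an item of probability $p_i$, put $\theta_i=\sqrt{\nu p_i}$. By (1),
$$\nu\|q-q'\|_1=\int_0^\infty2x\,|H(x)|\,dx,\qquad H(x)=\sum_i\eta_i\mathbf 1\{\theta_i>x\}.$$

From each pair, take a pilot sample of size $\nu$. Call the counts $\tilde N_i$, and set $\tilde\theta_i=\sqrt{\tilde N_i}$. Then take $\mathrm{Poi}(\nu)$ further transitions from each list, which gives independent counts $N_i\sim\mathrm{Poi}(\theta_i^2)$. This exceeds the available data with probability at most $2e^{-8\nu}\le2e^{-8\ell}$, in which case we output 0.

We will choose $\Omega$ with $\Omega^2\le L$. Put $R=\Omega^{1/8}$. For $x>0$, define
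$$I_x=\{i:\tilde N_i\ge1,\ |\tilde\theta_i-x|\le R\},\qquad h_x=\sum_{i\notin I_x}\eta_i\mathbf 1\{\tilde\theta_i>x\}.$$

**Virtual measurements.** Give each $i\in I_x$ a random word, which the estimator never observes. With independent copies $Y_{i,y}$ of $Y$, let $\tau_{i,y}$ be the sign of
$$|\theta_i+yY_{i,y}/\Omega|-x$$
if this number exceeds $(y/\Omega)(y^{1/8}-1)$ in absolute value. Otherwise let $\tau_{i,y}=0$. Almost surely $\tau_{i,1}\ne0$. Let $\tilde H(x)$ and $G_x$ be given by Lemma 6 for $I_x$ and $h_x$, with $G_x=0$ if $I_x$ is empty.

**Unbiased simulation.** Consider a factor $\chi_i$ that uses the levels $y\ge y_i$. As a function of $\theta_i$, its expectation is even, bounded by 1 on $\mathbb R$, and entire of type at most $\sum_{y\ge y_i}\Omega/y\le2\Omega/y_i$. By Lemma 3, it has an unbiased estimator $\psi(N_i)$ with
$$|\psi|\le3e^{\Omega^2/y_i^2}\le e^{3\Omega^2/y_i^2}.$$

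Substitute these estimators into every monomial of $G_x$. By property 2, the result is bounded by $|I_x|e^{C\Omega^2}$. Average it over the draws of Lemma 6, and call the average $\hat G_x$. This is a function of the data alone. By independence across items, $\mathbb E\hat G_x=\mathbb EG_x$ given the pilot. The estimator is
$$\hat d=\frac1\nu\int_0^\infty2x\big(|h_x|+\hat G_x\big)\,dx.$$

### D.4 Error analysis

**Fluctuation.** Condition on the pilot. By properties 2 and 3, changing $N_i$ changes $\hat G_x$ by at most $e^{C\Omega^2}$, and only when $i\in I_x$. Such items have $\tilde\theta_i\ge1$. So $\nu\hat d$ changes by at most $e^{C\Omega^2}\tilde\theta_i$, for a larger $C$. Since $\sum_i\tilde\theta_i^2=2\nu$, McDiarmid's inequality bounds the deviation of $\nu\hat d$ from its conditional mean by
$$e^{C_3\Omega^2}\sqrt{\nu\ell},$$
except with probability $e^{-2\ell}$. We may take $C_3\ge1$.

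The conditional bias of $\nu\hat d$ has three sources.

**(a) Replacing $|\tilde H|$ by $|h_x|+G_x$.** If $z_i=z<\Omega$, the letter at level $2z$ vanishes. Then $x$ lies within $(2z)^{9/8}/\Omega\le R$ of $|\theta_i+2zY_{i,2z}/\Omega|$. For $z=\Omega$, we use instead that $x$ lies within $R=z^{9/8}/\Omega$ of $\tilde\theta_i$. In both cases,
$$\int2x\,\mathbb P(i\in I_x,\ z_i=z)\,dx\lesssim(\theta_i+\tilde\theta_i+R)\,z^{9/8}/\Omega.$$
Since $9/8<8/7$, property 1 bounds this part of the bias by $C\sum_i(\theta_i+\tilde\theta_i+R)/\Omega$.

**(b) Items of $I_x$ counted differently in $\tilde H$ and $H$.** Such an item has, at some level $y$, a nonzero letter of the wrong sign. This forces $|\theta_i-x|\le y|Y_{i,y}|/\Omega$ and $1+|Y_{i,y}|\ge y^{1/8}$. Its contribution is therefore at most
$$C\sum_y(\theta_i+1)\frac y\Omega\,\mathbb E\big[(1+|Y|)^2\mathbf 1\{1+|Y|\ge y^{1/8}\}\big]\lesssim\frac{\theta_i+1}\Omega\sum_y\frac1y\lesssim\frac{\theta_i+1}\Omega,$$
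where we used $\mathbb E|Y|^{18}<\infty$.

**(c) Items outside $I_x$ that the pilot puts on the wrong side of $x$.** Item $i$ contributes at most
$$R^2+|\tilde N_i-\theta_i^2|\,\mathbf 1\{|\tilde\theta_i-\theta_i|>R\}\le R^2+2\big(|\tilde N_i-\theta_i^2|-R\sigma_i/2\big)_+,$$
where $\sigma_i=\max(1,\theta_i)$. The binomial moment bound $\mathbb E|\tilde N_i-\theta_i^2|^9\lesssim\sigma_i^9$ shows that the last term has mean $O(\sigma_i/R^8)=O(\sigma_i/\Omega)$. Each pilot observation changes the sum of these terms by at most 4. Except with probability $e^{-2\ell}$, this part is thus
$$O\Big(KR^2+\sum_i\sigma_i/\Omega+\sqrt{\nu\ell}\Big).$$

**Final control.** We have $\sum_i(\theta_i+\tilde\theta_i)\le4\sqrt{\nu K}$. Also $KR^2\lesssim\sqrt{\nu K}/\Omega$, because $\nu\gtrsim K^{3/2}$ and $\Omega^2\le L$. Hence, except with probability $2e^{-2\ell}+2e^{-8\ell}\le e^{-\ell}$,
$$\big|\hat d-\|q-q'\|_1\big|\lesssim\frac1\Omega\sqrt{\frac K\nu}+e^{C_3\Omega^2}\sqrt{\frac\ell\nu}.$$

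Let $\Omega$ be the largest power of two with $C_3\Omega^2\le L/4$. It exists because $K/\ell$ is large. The first term is then $O(\beta(n))$. The second is $O(e^{-L/4}\sqrt{K/\nu})$, which is also $O(\beta(n))$. □
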